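# The Complexity of Approximate Bisimulation between Two Stable Linear Processes of Hybrid CSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate bisimulation compares two Hybrid CSP (HCSP) processes up to a time precision $h$ and a value precision $\varepsilon$. Yan et al. introduced it for HCSP and stated that it is decidable when all differential equations are globally asymptotically stable. We determine its complexity when each process is a single exponentially stable linear equation with rational coefficients, both start from one rational state, and time is unbounded. The least value precision can be computed to any additive error in exponential time. This cost is necessary when the dimension is part of the input: for $h=1$ and every fixed $0<\eta<1/2$, it is EXPTIME-complete to tell whether the least precision is at most $\eta$ or at least $1-\eta$. The exact relation is undecidable. For one fixed pair of such equations, with $h=\pi/2$ and $\varepsilon=1$, the initial states that make them bisimilar form a $\Pi^0_1$-complete set. The decidability statement therefore fails without loops, guards, communication or nonlinearity.

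**Keywords:** HCSP, approximate bisimulation, linear dynamical systems, EXPTIME-completeness, undecidability

## 1 Introduction

In the model-based design of embedded systems, a verified model reaches its implementation through a chain of transformations, each of which slightly changes values and timing. A formal design flow needs an equivalence that tolerates both kinds of error, and a way to check it. For Hybrid CSP (HCSP) [2], Yan, Jiao, Li, Wang and Zhan [1] proposed $(h,\varepsilon)$-approximate bisimulation. Related states are at most $\varepsilon$ apart, and every delay is answered by a delay that differs from it by at most $h$. They gave a checking algorithm based on sampling, and stated that the relation is decidable if every ordinary differential equation (ODE) in the processes is globally asymptotically stable (GAS).

The first question raised by this algorithm is its cost. It is polynomial in the number of samples, which can be exponential in the size of the processes. One may hope to do better for linear ODEs, whose state at any time can be computed without visiting earlier times.

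The second question is whether sampling can give an exact answer. We answer both questions for the simplest processes with continuous dynamics, those that consist of one stable linear ODE. Such a process has only one trajectory. Nevertheless, the offset between the clocks of two compared processes can store a number, and challenges can force this number to follow a computation.

Approximate bisimulation originates in [3], and a version with two precisions appears in [4]. Timed simulation distances between timed automata can be computed to any accuracy [5,6]. Point-wise bisimulation distances between finite systems [7] and Skorokhod distances between polygonal traces [8] are computable in polynomial time. For one trajectory of a linear ODE, nonnegativity is NP-hard [9]. The existence of a zero is decidable, subject to Schanuel's conjecture, when the frequencies are rational multiples of each other [10], as they are in our examples. Stability itself is undecidable for polynomial ODEs [11,12], but it is easy to verify for the equations used here. The journal version [13] of [1] also treats bounded time, which we do not consider. We know of no earlier EXPTIME-hardness or undecidability result for approximate bisimulation between two trajectories of linear ODEs.

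Our contributions concern pairs of stable linear processes with rational coefficients and a common rational initial state:

- We compute the least value precision up to a given additive error in exponential time (Theorem 1).
- We show that approximating it within any constant factor is EXPTIME-hard, for $h=1$ and growing dimension (Theorem 2). The two ODEs have the same equilibrium, and the gap between positive and negative instances is almost the whole interval $[0,1]$.
- We show that $(\pi/2,1)$-approximate bisimilarity is $\Pi^0_1$-complete for one fixed pair of ODEs (Theorem 3). Their equilibria are at distance exactly $1$. Prefixing one further ODE and one assignment makes the time precision rational as well (Corollary 1). This refutes the decidability statement of [1].

Sec. 2 introduces stable linear processes. Sec. 3 describes their approximate bisimulations and gives the algorithm. Secs. 4 and 5 contain the two lower bounds, Sec. 6 works through a small example, and Sec. 7 concludes. All proofs are in the Appendix.

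## 2 Preliminary

We write $\|\cdot\|$ for the infinity norm, and numbers are given in binary. A *stable linear process* is an HCSP process
$$\langle \dot{\mathbf x}=A\mathbf x+\mathbf b\ \&\ \mathit{true}\rangle ,$$
where $A$ and $\mathbf b$ are rational and every eigenvalue of $A$ has negative real part. Its only transitions are delays, and its observation is its whole state. Its ODE is GAS and $\delta$-GAS in the sense of [1].

As in [1, Sec. 4.3], two processes $P,Q$ are compared from the same initial state $v$, which we take to be rational. Their trajectories are denoted by $\mathbf x(s)$ and $\mathbf y(t)$, and their equilibria by $\bar{\mathbf x}$ and $\bar{\mathbf y}$.

The following lemma lets us design scalar signals instead of matrices.

**Lemma 1 (Realization).** *Let $V$ be a finite-dimensional space closed under differentiation. Suppose it has a basis of functions $t^ke^{-\lambda t}\cos\omega t$ and $t^ke^{-\lambda t}\sin\omega t$, with $k\in\mathbb N$ and rational $\lambda>0$, $\omega$. Let $\xi_1,\xi_2\in V$ have rational coordinates, let $\beta_1,\beta_2$ and $\theta>0$ be rational, and put*
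$$z_i(t)=\beta_i(1-e^{-t})+\xi_i(t)-\xi_i(0)e^{-t}.$$
*One can construct stable linear processes $P,Q$, with equilibria $(\beta_1,\mathbf 0)$ and $(\beta_2,\mathbf 0)$, and a state $v$ such that, for all $s,t\ge0$,*
$$|z_1(s)-z_2(t)|\le\|\mathbf x(s)-\mathbf y(t)\|\le\max\{|z_1(s)-z_2(t)|,\theta\}.$$
*The processes depend only on $V,\beta_1,\beta_2,\theta$ and a bound on the coordinates of $\xi_1,\xi_2$. If $k=0$ throughout the basis, the construction takes polynomial time.*

## 3 Approximate bisimulation of stable linear processes

### 3.1 Matchings

We identify a pair of states with a pair of times $(s,t)\in[0,\infty)^2$, and call $t-s$ its *offset*.

**Definition 1 (Matching).** A *left challenge* at $(s,t)$ is a time $s'\ge s$, and a *right challenge* is a time $t'\ge t$. An *answer* supplies the other time, so that
$$s'\ge s,\qquad t'\ge t,\qquad |(t'-s')-(t-s)|\le h.$$
A set $R$ of pairs is an *$h$-matching* if every challenge at a pair of $R$ has an answer in $R$.

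For stable linear processes, Definitions 4 and 5 of [1] read as follows: $P\cong_{h,\varepsilon}Q$ if and only if some $h$-matching contains $(0,0)$ and satisfies $\|\mathbf x(s)-\mathbf y(t)\|\le\varepsilon$ at all its pairs. Let $\varepsilon_h(P,Q)$ be the infimum of these $\varepsilon$.

**Lemma 2.** *$P\cong_{h,\varepsilon}Q$ if and only if $\varepsilon_h(P,Q)\le\varepsilon$.*

We often use the following observation. Suppose the offset changes by at most $h$. Then an answer to a left challenge satisfies $t'\ge t$ whenever the offset does not decrease or $s'-s\ge h$. Similarly, an answer to a right challenge satisfies $s'\ge s$ whenever the offset does not increase or $t'-t\ge h$.

### 3.2 Computing the least value precision

Algorithm 1 follows the sampling approach of [1], with an explicit error bound. A *discrete $H$-matching* is defined as in Definition 1, with all times in $\mathbb N$ and with $H$ in place of $h$.

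**Algorithm 1.** Approximating $\varepsilon_h(P,Q)$.

*Input:* $P,Q,v$, the time precision $h>0$, and an error $0<\eta<1$.

1. Compute an integer $M$ with $1/M\le h\le M$ such that $\|\mathbf x(s)-\bar{\mathbf x}\|$ and $\|\dot{\mathbf x}(s)\|$ are at most $Me^{-s/M}$, and likewise for $\mathbf y$.
2. Put $H=\lceil 8M^2/\eta\rceil$ and $\Delta=h/H$. Choose $T\in\mathbb N$ with $Me^{-T\Delta/M}\le\eta/8$.
3. For $i<T$, compute rational $\mathbf x_i,\mathbf y_i$ within $\eta/8$ of $\mathbf x(i\Delta),\mathbf y(i\Delta)$. For $i\ge T$, put $\mathbf x_i=\bar{\mathbf x}$ and $\mathbf y_i=\bar{\mathbf y}$.
4. Return the least $\varepsilon$ for which some discrete $H$-matching contains $(0,0)$ and satisfies $\|\mathbf x_i-\mathbf y_j\|\le\varepsilon$ at all its pairs.

**Theorem 1 (Upper bounds).** *Algorithm 1 computes $\varepsilon_h(P,Q)$ within $\eta$. For rational $h$, it can be implemented in time $2^{\mathrm{poly}(n)}$, where $n$ is the length of the input. For every computable $h>0$, the relation $P\cong_{h,\varepsilon}Q$, with $\varepsilon$ rational, is in $\Pi^0_1$.*

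### 3.3 Gates and lanes

Both lower bounds use one mechanism. At certain times, called gates, the second process can respond only at an offset near $+h$, near $-h$, or at a few small offsets. The two outer responses are slightly more than $2h$ apart. There is thus a short interval of offsets, the *trap*, from which neither can be reached. From the trap the answer must take a small offset, which may lie in the trap of a later gate.

We must also show that no other challenge is harmful. For this we join the outer responses by two curves. Throughout, put
$$\gamma=h/200,\qquad \rho=h/10 .$$
Let $0=c_0<c_1<\cdots$ be *gates* at least $4h$ apart, with *windows* $W_i=[c_i-\rho,c_i+\rho]$.

**Definition 2 (Lanes).** Let $\varphi_+,\varphi_-$ be increasing homeomorphisms of $\mathbb R$, and put $o_\pm(s)=\varphi_\pm(s)-s$. Suppose that $h/4\le\pm o_\pm(s)\le5h/4$ for all $s$, and that $\pm o_\pm(s)\le h-\gamma$ for all $s\ge0$ outside the windows. The graphs $L_\pm$ of $\varphi_\pm$, restricted to $[0,\infty)^2$, are then called *lanes*.

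**Lemma 3.** *Let $L_\pm$ be lanes. Let $I$ be a set of pairs $(s,t)\in[0,\infty)^2$ with $s$ in a window and $|t-s|\le\gamma$. Suppose that, at each pair of $I$, every left challenge $s'>s$ lying in a window has an answer in $I\cup L_+\cup L_-$. Then $I\cup L_+\cup L_-$ is an $h$-matching.*

## 4 Hardness of approximation

We encode a computation by rules on integers, turn the rules into two trains of pulses, and approximate the trains by linear ODEs.

### 4.1 Encoding of computations

The first step is the standard encoding of a computation table by Horn clauses [14], arranged to be invariant under translation.

**Lemma 4.** *Let $\mathcal L\in\mathrm{EXPTIME}$. From a nonempty word $w$ one can compute in polynomial time positive integers $\Gamma,k^*$, a nonempty finite set $X_0$, and a nonempty list of types $(b_j,E_j)$, $0\le j<m$. Here $0\le b_j<\Gamma$, and $E_j$ consists of three multiples of $4$, each at least $4\Gamma$. Call $(4(\Gamma\nu+b_j),E_j)$ a* rule *for every $\nu\in\mathbb N$. There is a set $X$ of multiples of $4$, with $X_0\subseteq X\subseteq[0,k^*]$, such that:*

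*(a) if $(k,E)$ is a rule and $k+E\subseteq X$, then $k\in X$;*

*(b) every $k\in X\setminus X_0$ has a rule $(k,E)$ with $k+E\subseteq X$;*

*(c) $0\in X$ if and only if $w\in\mathcal L$.*

### 4.2 Pulse trains

Put $n_0=m(k^*+1)$ and $n_1=n_0+|X_0|$, and let $N\ge n_1$ be a parameter. For every $n\in\mathbb Z$ we define a *block* $(K_n,D_n)$.

- The blocks $n_0<n\le n_1$ are *fact blocks*, one for each $k\in X_0$. They have $K_n=\{k,k+1,k+2,k+3\}$ and $D_n=\emptyset$.
- Every other block $1\le n\le N$ is a *rule block*. Writing $n=m\nu+j+1$ with $0\le j<m$, it has $K_n=\{4(\Gamma\nu+b_j)\}$ and $D_n=E_j$.
- The blocks $n\le0$ and $n>N$ are copies of the rule block $m+1$.

In all cases $|K_n|+|D_n|=4$. Let $\Lambda$ be the largest of $4\Gamma(N+1)$, $k^*+3$ and the elements of the $E_j$. It bounds every element of every $K_n$ and $D_n$. Put
$$h=200(2\Lambda+5),\qquad c_n=4hn,$$
so that $\gamma=2\Lambda+5$.

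Write $[p]=\{0,\dots,p-1\}$ and $p_n=|D_n|$. Block $n$ contributes the following points to two sets of integers $S_1,S_2$. The groups are listed in increasing order and relative to $c_n$:
$$
\begin{aligned}
S_1:&\quad -\tfrac{3h}2+[4],\quad -\tfrac h2+[p_n],\quad -K_n,\quad \tfrac h2+[p_n],\quad \tfrac{3h}2+[4];\\
S_2:&\quad -h-4+[4],\quad D_n,\quad h+1+[4],\quad 2h+[4].
\end{aligned}
$$
The points of $c_n-K_n$ are called *central*. The trap of a block consists of the offsets in $K_n$. The non-central points of $S_1$ serve to make the lanes possible.

Fix a positive integer $r$ and put $\psi(t)=\cos^{2r^2}(\pi t)$. For $S\subseteq\mathbb Z$, let $\chi_S(t)=\psi(t)$ if $t$ is within $1/4$ of $S$, and $\chi_S(t)=0$ otherwise. The intervals $[a-\frac14,a+\frac14]$, $a\in S$, are the *pulses* of $S$. We abbreviate $\chi_{S_i}$ by $\chi_i$. Note that $\chi_1(0)=\chi_2(0)=0$.

**Lemma 5.** *If $0\notin X$, some $h$-matching contains $(0,0)$ and satisfies $\chi_1(s)=\chi_2(t)$ and $|t-s|\le5h/4$ at all its pairs. If $0\in X$, every $h$-matching containing $(0,0)$ has a pair with $s\in S_1$, $s\le c_{n_1}$ and $\chi_2(t)=0$.*

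### 4.3 Properties

The trains have exponentially many pulses, but up to time $c_N$ they consist of few arithmetic progressions. Each progression can be approximated with few frequencies. The averaging over primes used for this is familiar from constructions of small sets with small Fourier coefficients [15,16].

**Lemma 6.** *Given integers $\Pi\ge2$ and $r\ge1$, one can compute, in time polynomial in $\log\Pi$ and $r$, a rational convex combination $\Psi$ of functions $\cos(2\pi kt/\Pi)$, $k\in\mathbb Z$, such that $|\Psi(t)-\chi_{\Pi\mathbb Z}(t)|\le10/r$ for all real $t$.*

**Theorem 2 (Hardness of approximation).** *Fix $0<\eta<1/2$. Given stable linear processes $P,Q$ and a rational initial state, distinguishing*
$$\varepsilon_1(P,Q)\le\eta\qquad\text{from}\qquad\varepsilon_1(P,Q)\ge1-\eta$$
*is EXPTIME-complete under polynomial-time many-one reductions. This holds already when both equilibria are $\mathbf 0$.*

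By the time hierarchy theorem, for each constant factor there is an $a>0$ such that no algorithm approximates $\varepsilon_1$ within that factor in time $2^{n^a}$. So no method can improve the exponential cost of sampling to polynomial or quasi-polynomial time.

For $h=0$ the situation is different, since $\varepsilon_0(P,Q)=\sup_t\|\mathbf x(t)-\mathbf y(t)\|$. A large value is witnessed by a time with polynomially many bits, which can be checked by repeated squaring of a matrix exponential. The corresponding gap problem is therefore in NP.

## 5 Undecidability of the exact problem

We now use infinitely many traps, which accumulate at offset $0$. In this section $h=\pi/2$.

### 5.1 Encoding of counter machines

Fix a two-counter machine whose halting problem, with the initial counter values as input, is $\Sigma^0_1$-complete [17]. We use the prime encoding of Minsky and Conway [17,18]. Assign distinct primes $q_i\ge11$ to the states. A configuration with state $i$ and counters $a,b$ has the *codes*
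$$n=q_i\,3^a5^b7^e,\qquad e\ge1 .$$
Each branch $j=1,\dots,m$ of an instruction applies to the codes in a set
$$Z_j=\{n\in\mathbb Z: q\mid n\}\quad\text{or}\quad Z_j=\{n\in\mathbb Z: q\mid n,\ pq\nmid n\},$$
where $q\ge11$ and $p\in\{3,5\}$. It multiplies the code by a rational $\alpha_j$. By including a power of $7$ in $\alpha_j$, we ensure $\alpha_j>1$.

A halting code lies in no $Z_j$, and every other code lies in exactly one. A run is thus an increasing sequence $n_1<n_2<\cdots$ of odd multiples of $7$.

For the two forms of $Z_j$, respectively, put
$$\Phi_j(t)=\sin\frac tq\qquad\text{or}\qquad\Phi_j(t)=\frac{\sin(t/q)}{\sin(t/(pq))}=1+2\sum_{l=1}^{(p-1)/2}\cos\frac{2lt}{pq}.$$
The zeros of $\Phi_j$ are simple and form the set $\pi Z_j$. For a large integer $B$, define
$$g_0(t)=Bt\cos t-\sin t,\qquad g_j(t)=B\alpha_j\,t\,\Phi_j(t)+\Phi_j'(t).$$
The *label* of a negative offset $\delta$ is $\ell(\delta)=-1/(B\pi\delta)$. It increases with $\delta$.

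**Lemma 7.** *For all sufficiently large $B$ the following hold.*

*(a) For each $k\ge1$, the function $g_0$ has exactly one zero in $[k\pi,(k+1)\pi]$. It equals $(k+\frac12)\pi+e_k$, where $-\gamma\le e_k<0$ and $|\ell(e_k)-k-\frac12|<\frac14$.*

*(b) For $n\ge3$ and $j\ge1$, the function $g_j$ has a zero $n\pi+\delta$ with $|\delta|\le2$ if and only if $n\in Z_j$. Every such zero has $\delta<0$ and $|\ell(\delta)-\alpha_jn|<\frac14$.*

Fix such a $B$. The $e_k$ increase, so the traps $\Theta_n=(e_{n-1},e_n)$, $n\ge2$, are disjoint. The zeros of $g_0$ next to $n\pi$ have offsets $-h+e_{n-1}$ and $h+e_n$ from it. If $n\in Z_j$ is a code, the zeros of $g_j$ near $n\pi$ have offsets in $\Theta_{\alpha_jn}$, the trap of the next code.

### 5.2 Properties

Fix a rational $c\in(3\pi+e_2,\,3\pi+e_3)$. Given an initial code $n_1$, compute a rational $u<0$ with $|\ell(u)-n_1|<1/4$, so that $u\in\Theta_{n_1}$. Put
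$$F(s)=e^{-s/2}\Bigl(1-\frac sc\Bigr)\cos\frac s{14},\qquad G(t)=e^{-t}(t-c-u)\prod_{j=0}^mg_j(t).$$
The two signals are $1-F(s)^2$ and $-\mu^2G(t)^2$, for a small rational $\mu>0$. They are within distance $1$ exactly when $\mu|G(t)|\le|F(s)|$. In particular, a zero of $F$ must be answered by a zero of $G$.

**Theorem 3 (Undecidability).** *There are two fixed stable linear processes $P,Q$ such that the set of rational initial states from which $P\cong_{\pi/2,\,1}Q$ is $\Pi^0_1$-complete.*

The constant $\pi/2$ can be computed by the processes themselves.

**Corollary 1.** *There are two fixed HCSP processes with rational constants for which $(1,1)$-approximate bisimilarity from a given rational state is undecidable. Each consists of a stable linear ODE with a domain, one assignment to a parameter, and an ODE that is linear and exponentially stable for the assigned value.*

Consequently the correctness theorem of [1] (Theorem 2 there) does not yield a decision procedure. Its proof shows that the algorithm finds the greatest approximate bisimulation between two sampled and truncated transition systems. It does not transfer this conclusion to the original systems. Theorem 1 makes that transfer, for stable linear processes, up to an arbitrarily small error. Theorem 3 shows that the error cannot be removed.

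## 6 Case study

We illustrate the trains of Sec. 4.2 on four blocks, with $h=8000$. The first is a rule block that derives $0$ from $4$, $8$ and $12$. The other three state these premises as facts. Table 1 lists one challenge for each block, with the offsets of the nearest points of $S_2$.

| Block | $K_n$ | $D_n$ | Challenge | Nearest offsets |
|---|---|---|---|---|
| 1 | $\{0\}$ | $\{4,8,12\}$ | $c_1$ | $-8001,\ 4,\ 8,\ 12,\ 8001$ |
| 2 | $\{4,\dots,7\}$ | $\emptyset$ | $c_2-4$ | $-7997,\ 8005$ |
| 3 | $\{8,\dots,11\}$ | $\emptyset$ | $c_3-8$ | $-7993,\ 8009$ |
| 4 | $\{12,\dots,15\}$ | $\emptyset$ | $c_4-12$ | $-7989,\ 8013$ |

*Table 1. Challenges and possible responses.*

From offset $0$, each of the four challenges can be answered by a pulse. However, the answer to the first has offset within $1/4$ of $4$, $8$ or $12$. The corresponding fact block then supplies a second challenge that no pulse answers. If block 4 is omitted, offset $12$ answers the first challenge and can still reach $8005$ and $8009$. The choice of an answer thus corresponds to the choice of a premise that cannot be derived.

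## 7 Conclusion

We have classified approximate bisimilarity between two stable linear processes over unbounded time. Its gap version is EXPTIME-complete, and its exact version is $\Pi^0_1$-complete. The lower bounds apply to every fragment of HCSP that contains these processes, so restrictions on repetition, communication or guards do not avoid them.

Three questions remain open. Theorem 2 relaxes the value precision only, and we do not know the complexity when $h$ is also relaxed by a constant factor. Theorem 3 uses equilibria at distance exactly $\varepsilon$, and leaves open the exact problem for closer equilibria. Finally, we do not know whether the exact problem is decidable for two single linear ODEs when the coefficients and $h$ are all rational.

## References

1. G. Yan, L. Jiao, Y. Li, S. Wang, N. Zhan. Approximate bisimulation and discretization of Hybrid CSP. FM 2016. arXiv:1609.00091.
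2. J. He. From CSP to hybrid systems. In *A Classical Mind*, Prentice Hall, 1994.
3. A. Girard, G. J. Pappas. Approximation metrics for discrete and continuous systems. *IEEE Trans. Automatic Control* 52, 2007.
4. A. A. Julius, A. D'Innocenzo, M. D. Di Benedetto, G. J. Pappas. Approximate equivalence and synchronization of metric transition systems. *Systems & Control Letters* 58, 2009.
5. T. A. Henzinger, R. Majumdar, V. S. Prabhu. Quantifying similarities between timed systems. FORMATS 2005.
6. K. Chatterjee, V. S. Prabhu. Quantitative timed simulation functions and refinement metrics for timed systems. arXiv:1212.6556.
7. U. Fahrenberg, A. Legay, K. Quaas. Computing branching distances using quantitative games. arXiv:1910.08943.
8. R. Majumdar, V. S. Prabhu. Computing the Skorokhod distance between polygonal traces. HSCC 2015. arXiv:1410.6075.
9. P. Bell, J.-C. Delvenne, R. Jungers, V. D. Blondel. The continuous Skolem–Pisot problem. *Theoretical Computer Science* 411, 2010.
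10. V. Chonev, J. Ouaknine, J. Worrell. On the Skolem problem for continuous linear dynamical systems. ICALP 2016.
11. M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.
12. I. O. Shevchenko, J. Liu, X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.
13. G. Yan, L. Jiao, S. Wang, L. Wang, N. Zhan. Automatically generating SystemC code from HCSP formal models. *ACM TOSEM* 29, 2020.
14. N. D. Jones, W. T. Laaser. Complete problems for deterministic polynomial time. *Theoretical Computer Science* 3, 1976.
15. M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz, E. Szemerédi. Construction of a thin set with small Fourier coefficients. *Bull. London Math. Soc.* 22, 1990.
16. A. Razborov, E. Szemerédi, A. Wigderson. Constructing small sets that are uniform in arithmetic progressions. *Combinatorics, Probability and Computing* 2, 1993.
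17. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice Hall, 1967.
18. J. H. Conway. Unpredictable iterations. *Proc. Number Theory Conference*, Boulder, 1972.

## Appendix

***Proof of Lemma 1.*** Let $D$ be the matrix of differentiation on $V$, and let $\mathrm{ev}$ be evaluation at $0$. Both are rational, and the eigenvalues of $D$ have negative real parts. Use the state $(z,\mathbf w_1,\mathbf w_2)$, and let the $i$-th process be
$$\dot z=-z+\beta_i+\kappa^{-1}\mathrm{ev}(\mathbf w_i),\qquad\dot{\mathbf w}_1=D\mathbf w_1,\qquad\dot{\mathbf w}_2=D\mathbf w_2 .$$
Its matrix is block triangular, hence stable. Initially, $z=0$ and $\mathbf w_i$ is the coordinate vector of $\kappa(\xi_i+\xi_i')$.

Then $\mathrm{ev}(\mathbf w_i(t))=\kappa(\xi_i+\xi_i')(t)$, so $z=z_i$ in the $i$-th process. Choose a rational $\kappa>0$ so small that $\|\mathbf w_i(t)\|\le\theta/2$ for all $t\ge0$. This gives the two inequalities. If all $k$ are $0$, then $e^{Dt}$ consists of damped rotations and $\|e^{Dt}\|\le2$, so $\kappa$ is found in polynomial time. ∎

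***Proof of Lemma 2.*** Only the "if" direction needs proof. Let $R_k$ be the union of all $h$-matchings on which the distance is at most $\varepsilon+1/k$. It is an $h$-matching and contains $(0,0)$.

The delays that may answer a delay $d$ form the compact interval $[\max(0,d-h),d+h]$. By passing to a convergent subsequence of answers, the closure of an $h$-matching is therefore an $h$-matching. Hence $R_k$ is closed.

For a challenge at a pair of $\bigcap_kR_k$, the sets of answers in $R_k$ are nonempty, compact and decreasing. They have a common element. So $\bigcap_kR_k$ is an $h$-matching, and the distance on it is at most $\varepsilon$. ∎

***Proof of Theorem 1.***

*Step 1.* The Lyapunov equation $A^{\mathsf T}S+SA=-I$ has a unique solution. It is positive definite and rational, and is computable in polynomial time. Its extreme eigenvalues $\sigma_{\min},\sigma_{\max}$ can be bounded through its trace and determinant, and lie between $2^{-\mathrm{poly}(n)}$ and $2^{\mathrm{poly}(n)}$. We have
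$$\|e^{At}\|_2\le(\sigma_{\max}/\sigma_{\min})^{1/2}e^{-t/(2\sigma_{\max})}.$$
Since $\mathbf x(s)-\bar{\mathbf x}=e^{As}(v-\bar{\mathbf x})$ and $\dot{\mathbf x}(s)=e^{As}(Av+\mathbf b)$, this gives $M\le2^{\mathrm{poly}(n)}$. Hence $H,T\le2^{\mathrm{poly}(n)}$, and Taylor series give the samples in exponential time.

*Step 2.* Let $\varepsilon^*$ be the infimum, over discrete $H$-matchings containing $(0,0)$, of the supremum of $\|\mathbf x(i\Delta)-\mathbf y(j\Delta)\|$. We show that $|\varepsilon^*-\varepsilon_h|\le4M^2/H$.

Given an $h$-matching $R$, take the pairs $(\lfloor s/\Delta\rfloor,\lfloor t/\Delta\rfloor)$ with $(s,t)\in R$. To answer an increment $k$, use the delay $k\Delta$ in $R$. The other index then advances by a nonnegative amount in $[k-H,k+H]$. This is a discrete $H$-matching, and distances grow by at most $2M\Delta\le2M^2/H$.

Conversely, given a discrete $H$-matching $R'$, put $\Delta'=h/(H+1)$ and
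$$R=\{(s,t):(\lfloor s/\Delta'\rfloor,\lfloor t/\Delta'\rfloor)\in R'\}.$$
A delay $d$ advances an index by some $k$ with $|k-d/\Delta'|<1$. If $R'$ answers with the increment $k'$, answer with the delay $k'\Delta'$. It differs from $d$ by at most $(H+1)\Delta'=h$. So $R$ is an $h$-matching.

If $i=\lfloor s/\Delta'\rfloor$ and $a=i\Delta'$, then both $s$ and $i\Delta$ lie in $[a,a+(a+h)/H]$. Hence
$$\|\mathbf x(s)-\mathbf x(i\Delta)\|\le Me^{-a/M}(a+h)/H\le2M^2/H .$$
The same holds for $\mathbf y$, which proves the claim. Replacing the samples by $\mathbf x_i,\mathbf y_j$ changes the value by at most $\eta/4$. The total error is at most $3\eta/4$.

*Step 3.* The value in line 4 is one of the numbers $\|\mathbf x_i-\mathbf y_j\|$ with $i,j\le T$. For each candidate $\varepsilon$, we compute the largest discrete matching $R$ with distances at most $\varepsilon$.

If $j\ge T$, then $(i,j)\in R$ exactly when $\|\mathbf x_{i'}-\bar{\mathbf y}\|\le\varepsilon$ for all $i'\ge i$. The case $i\ge T$ is symmetric. If $i,j<T$, then $(i,j)\in R$ exactly when its distance is at most $\varepsilon$ and each challenge with a positive increment has an answer in $R$. Increments above $T+H$ behave like $T+H$, because both resulting indices are at least $T$. All these answers have a larger index sum. So a backward recursion computes $R$ in polynomially many steps in $T+H$.

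Finally, the algorithm is effective for every computable $h>0$. By Lemma 2, $P\not\cong_{h,\varepsilon}Q$ holds exactly when, for some rational $\eta$, its output exceeds $\varepsilon+\eta$. This condition is recursively enumerable. ∎

***Proof of Lemma 3.*** At a pair of a lane, answer on the same lane. The lane is increasing, and its offsets lie in an interval of length $h$.

Let $(s,t)\in I$, with $s\in W_i$ and offset $\delta$. The challenge $s'=s$ is answered by $(s,t)$. A left challenge $s'$ outside the windows is answered on $L_+$, because $0<o_+(s')-\delta\le h$. The other left challenges are covered by the hypothesis.

Consider a right challenge $t'$, and put $s_-=\varphi_-^{-1}(t')>0$. If $s_-$ is outside the windows, then $0<\delta-o_-(s_-)\le h$, so $(s_-,t')$ is an answer. Otherwise $s_-\in W_j$ for some $j$, and
$$c_j-5h/4-\rho\le t'\le c_j-h/4+\rho .$$
Since $t'\ge c_i-\rho-\gamma>c_i-h/4+\rho$, we have $j>i$. Thus
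$$t'-t\ge4h-5h/4-2\rho-\gamma>h .$$
The time $s_+=\varphi_+^{-1}(t')$ lies in $[c_j-5h/2-\rho,\ c_j-h/2+\rho]$, which is strictly between $W_{j-1}$ and $W_j$. Therefore $|o_+(s_+)-\delta|\le h$, and $(s_+,t')$ is an answer. ∎

***Proof of Lemma 4.*** Take a deterministic machine for $\mathcal L$ with one tape, whose cells are $1,2,\dots$. Let $T=2^{\mathrm{poly}(|w|)}$ bound its running time. We may assume that it stays in its final configuration, and that it accepts exactly when cell $1$ then carries a particular symbol of the computation table.

Number the symbols of the table by $0,\dots,\Gamma-1$, with $0$ for that symbol. They include two end markers. Row $i$, for $0\le i\le T$, has the left marker in cell $0$, the configuration after $i$ steps in cells $1,\dots,|w|+i+1$, and the right marker in the next cell.

The symbols in cells $l-1,l,l+1$ of a row determine cell $l$ of the next row. If the first of them is the left marker, they also determine the marker in cell $l-1$. If the last is the right marker, they also determine the blank in cell $l+1$ and the marker in cell $l+2$. These finitely many local implications produce the whole next row.

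Put $W=|w|+T+5$. Encode the statement that row $i$ has symbol $a$ in cell $l$ by
$$4\bigl(\Gamma((T-i)W+l-1)+a\bigr).$$
Let $X$ be the set of nonnegative codes of true statements, let $X_0$ be its part from row $0$, and put $k^*=4\Gamma(T+1)W$.

For each local implication, let $b_j$ be the symbol in its conclusion. Let $E_j$ be the set of differences between the codes of its three premises and the code of its conclusion. These differences do not depend on $i$ or $l$. They are distinct, and at least $4\Gamma(W-4)\ge4\Gamma$. Properties (b) and (c) follow from the construction.

For (a), suppose $(k,E_j)$ is a rule and $k+E_j\subseteq X$. These three codes describe consecutive positions that carry the symbols required by implication $j$. The last two of the $W$ cells of every row are unused, so the positions belong to one row $i$. If $i=T$, the code $k$ of the conclusion would be negative. Hence $i<T$, and $k$ encodes a true statement. ∎

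***Proof of Lemma 5.***

*The case $0\in X$.* For $k\in X_0$, let $n(k)$ be its fact block. For $k\in X\setminus X_0$, let $n(k)\le n_0$ be the block of a rule given by Lemma 4(b). If $d\in D_{n(k)}$, then $k+d\in X$ and $n(k+d)>n(k)$. Indeed, either $k+d\in X_0$, or the rule for $k+d$ has a larger $\nu$, because $d\ge4\Gamma$.

Let $R$ be an $h$-matching in which $\chi_2(t)>0$ at all pairs with $s\in S_1$ and $s\le c_{n_1}$. We show, by downward induction on $k\in X$, that $R$ has no pair with
$$s\le c_{n(k)}-k,\qquad|t-s-k|\le1/4 .$$
Suppose it has one. Put $n=n(k)$ and challenge with $s'=c_n-k\in S_1$. The answer satisfies $|t'-c_n|\le h+1/4$ and is within $1/4$ of a point of $S_2$. That point is within $h+1/2$ of $c_n$, so it is $c_n+d$ with $d\in D_n$.

For a fact block this is impossible. Otherwise $|t'-s'-(k+d)|\le1/4$ and $s'\le c_n\le c_{n(k+d)}-(k+d)$, which contradicts the induction hypothesis. Taking $k=0$ gives $(0,0)\notin R$.

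*The case $0\notin X$: lanes.* Each block contributes $12+p_n$ points to each of $S_1$ and $S_2$. Define two increasing bijections from $S_1$ to $S_2$. The first matches the points of each block in order. The second sends each point to the point of $S_2$ four places before its image under the first.

At the central points of block $n$, their offsets are
$$h+1+\max K_n\qquad\text{and}\qquad-h-1+\min K_n,\tag{1}$$
respectively. At all other points, the offsets are within $\gamma$ of $h/2$ and of $-h/2$, respectively. Both facts can be read off the lists in Sec. 4.2.

Let $\varphi_\pm$ translate each pulse onto the pulse of its image, and be affine between pulses. These are increasing homeomorphisms with $\chi_2\circ\varphi_\pm=\chi_1$. They satisfy $h/2-\gamma\le\pm o_\pm\le h+\gamma-1$.

Let $s\ge0$ be outside the windows. If $s$ is not in a gap next to a central pulse, then $|o_\pm(s)|\le h/2+\gamma$. Otherwise, that gap has length at most $2h$, its other end is at a non-central pulse, and $s$ is at least $\rho-\gamma$ from the central pulse. So
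$$|o_\pm(s)|\le h+\gamma-\frac{\rho-\gamma}{2h}\cdot\frac h2<h-\gamma .$$
Thus we have lanes for the gates $c_n$, $n\ge0$.

*The case $0\notin X$: the set $I$.* Let $U$ be the set of multiples of $4$ in $[0,2\Lambda]$ that are not in $X$. Let $I$ consist of:

1. the pair $(0,0)$;
2. the pairs $(c_n-k+\sigma,\ c_n+d+\sigma)$, where $n\ge1$, $K_n=\{k\}$, $d\in D_n$, $k+d\in U$ and $|\sigma|\le1/4$;
3. the pairs $(s,t)$ with $s\ge0$ in a window, $\chi_1(s)=\chi_2(t)=0$ and $\gamma-1\le t-s\le\gamma$.

All these pairs satisfy $\chi_1(s)=\chi_2(t)$. We check the hypothesis of Lemma 3.

At a pair of kind 3, every left challenge is answered on $L_+$, since $\gamma<o_+\le h+\gamma-1$.

At a pair of kind 1 or 2, the offset $\delta$ lies in $U$, and $\delta\le\gamma-1$. Let $s'>s$ be in a window. If $\chi_1(s')=0$, choose $t'\in\mathbb Z+\frac12$ in $[s'+\gamma-1,s'+\gamma]$. This is an answer of kind 3. If $s'$ is in the same pulse as $s$, keep the offset.

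Otherwise $s'$ lies in a central pulse of a later block $n$, so $s'-s\ge h$. Here we use that a rule block has only one central pulse, and that the one of block $0$ lies at negative times. By (1), $L_+$ gives an answer if $\delta>\max K_n$, and $L_-$ gives one if $\delta<\min K_n$.

It remains to treat $\delta\in K_n$. Block $n$ is then not a fact block, since the only multiple of $4$ in the set $K_n$ of a fact block belongs to $X$. So $(\delta,D_n)$ is a rule. By Lemma 4(a), some $d\in D_n$ has $\delta+d\notin X$, and hence $\delta+d\in U$. This gives an answer of kind 2.

By Lemma 3, $I\cup L_+\cup L_-$ is the required matching. ∎

***Proof of Lemma 6.*** Let $\mathcal P$ be the set of the first $\lceil r\log_2\Pi\rceil$ primes, and let $p_*$ be the largest of them. It is polynomially bounded in $r$ and $\log\Pi$. For integers $a$, put
$$\zeta(a)=\cos^{2p_*^2r^3}\Bigl(\frac{\pi a}\Pi\Bigr)\cdot\frac1{|\mathcal P|}\sum_{p\in\mathcal P}\frac1p\sum_{j=0}^{p-1}\cos\frac{2\pi j\lfloor\Pi/p\rfloor a}\Pi .$$
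This function has period $\Pi$, and $\zeta(0)=1$.

Suppose $0<|a|\le\Pi/(rp_*)$. Replacing $\lfloor\Pi/p\rfloor$ by $\Pi/p$ changes each angle by at most $2\pi/r$. After this replacement, the average over $j$ is $1$ if $p\mid a$, and $0$ otherwise. At most $\log_2\Pi$ primes divide $a$. Hence $|\zeta(a)|\le(1+2\pi)/r\le8/r$.

Suppose $\Pi/(rp_*)<|a|\le\Pi/2$. We use $\cos\pi z\le e^{-\pi^2z^2/2}$, valid for $|z|\le1/2$. The first factor of $\zeta(a)$ is then at most $e^{-\pi^2r}\le1/r$.

Expand $\zeta$ as a rational convex combination of polynomially many functions $\cos(2\pi ka/\Pi)$, and reduce each $k$ modulo $\Pi$ so that $|k|\le\Pi/2$. Use this expression to define $\zeta$ on $\mathbb R$. Then $|\zeta'|\le\pi$. The product $\Psi=\psi\zeta$ is again a convex combination of the required form.

For $t=a+\sigma$ with $a\in\mathbb Z$ and $|\sigma|\le1/2$, we have
$$|\Psi(t)-\psi(\sigma)\zeta(a)|\le\pi|\sigma|e^{-\pi^2r^2\sigma^2}\le1/r .$$
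Replacing $\zeta(a)$ by the indicator of $\Pi\mid a$ costs at most $8/r$. Setting $\psi(\sigma)$ to zero for $|\sigma|>1/4$ costs at most $e^{-\pi^2r^2/16}\le1/r$. The total error is at most $10/r$. ∎

***Proof of Theorem 2.*** Membership follows from Theorem 1. For hardness, take $\mathcal L\in\mathrm{EXPTIME}$ and a nonempty word $w$, and apply Lemma 4. Let $\eta_0\le\eta/9$ be the reciprocal of an integer. In the construction of Sec. 4.2, use
$$J=100(m+|X_0|),\qquad r=10J/\eta_0,\qquad N=n_1(J+1)/\eta_0^2,$$
and put $\lambda=\eta_0/c_{n_1}$. The numbers $J$ and $r$ are polynomial in $|w|$. The numbers $N$, $h$ and $\lambda$ have polynomially many bits.

Consider $S_1$ and $S_2$ on $[0,c_N]$, and suppose first that every block followed the formula for rule blocks. Then $S_1$ would be a disjoint union of $14$ progressions of difference $4h$ and $m$ progressions of difference $4(hm-\Gamma)$. Likewise, $S_2$ would be a disjoint union of $12$ progressions of difference $4h$ and $3m$ progressions of difference $4hm$.

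The actual sets differ from these only in block $0$ and the fact blocks, by at most $30$ points per block. On $[0,c_N]$, a single point is a progression of difference $2c_N$. Hence, on this interval, each $\chi_i$ is a signed sum of at most $J$ functions $\chi_{a+\Pi\mathbb Z}$.

Apply Lemma 6 to each term. We obtain trigonometric sums $\Psi_i$ with $|\Psi_i-\chi_i|\le\eta_0$ on $[0,c_N]$ and $|\Psi_i|\le J$ everywhere. Since $e^{-\lambda c_N}\le\eta_0/(J+1)$,
$$|e^{-\lambda t}\Psi_i(t)-e^{-\lambda t}\chi_i(t)|\le\eta_0\qquad\text{for all }t\ge0 .$$
Write $\Psi_i$ in terms of $\cos\omega t$ and $\sin\omega t$, and round its coefficients and frequencies to rationals. As $te^{-\lambda t}\le1/\lambda$, polynomially many bits suffice to change $e^{-\lambda t}\Psi_i$ by at most $\eta_0$, uniformly in $t\ge0$. Call the resulting function $\xi_i$. Since $\chi_i(0)=0$, we have $|\xi_i(0)|\le2\eta_0$.

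Apply Lemma 1 with $\beta_1=\beta_2=0$ and $\theta=\eta_0$. In polynomial time, this gives $P,Q,v$ with both equilibria $\mathbf 0$ and
$$|z_i(t)-e^{-\lambda t}\chi_i(t)|\le4\eta_0\qquad(t\ge0).$$

If $w\notin\mathcal L$, take the matching from Lemma 5. At its pairs,
$$|z_1(s)-z_2(t)|\le8\eta_0+\lambda|s-t|\le9\eta_0 .$$
Thus $\varepsilon_h(P,Q)\le\eta$.

If $w\in\mathcal L$, every $h$-matching containing $(0,0)$ has a pair with $\chi_1(s)=1$, $s\le c_{n_1}$ and $\chi_2(t)=0$. At this pair,
$$z_1(s)-z_2(t)\ge e^{-\eta_0}-8\eta_0\ge1-9\eta_0 .$$
Thus $\varepsilon_h(P,Q)\ge1-\eta$.

Finally, multiply both matrices by $h$. This rescales time so that the time precision becomes $1$. ∎

***Proof of Lemma 7.*** All implied constants depend only on the fixed machine.

(a) The function $g_0$ does not vanish at positive multiples of $\pi$. For $t=(k+\frac12)\pi+e$ with $|e|<\pi/2$, it vanishes exactly when $\tan e+1/(Bt)=0$. The left side increases from $-\infty$ to $+\infty$. So there is exactly one solution $e_k$. It is negative, and $|e_k|\le1/(B\pi)$.

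From $\cot|e_k|=Bt$ and $\cot z=1/z+O(z)$ for small $z$, we get $1/|e_k|=Bt+O(1)$. Thus $\ell(e_k)=k+\frac12+O(1/B)$, uniformly in $k$.

(b) Let $t=n\pi+\delta$ with $|\delta|\le2$. The zeros of $\Phi_j$ are simple, so $g_j$ does not vanish at them. Hence $g_j(t)=0$ exactly when
$$B\alpha_jt+\Phi_j'(t)/\Phi_j(t)=0 .\tag{2}$$
If $n\notin Z_j$, then $t$ is at least $\pi-2$ from every zero of $\Phi_j$. By periodicity the quotient is $O(1)$, so (2) has no solution for large $B$.

If $n\in Z_j$, the quotient is $1/\delta+O(1)$, uniformly in $n$. The left side of (2) is positive at $\delta=-2$ and tends to $-\infty$ as $\delta\uparrow0$. So a solution exists. Every solution satisfies
$$-1/\delta=B\alpha_j(n\pi+\delta)+O(1).$$
Hence $\delta<0$, $\delta=O(1/B)$, and $\ell(\delta)=\alpha_jn+O(1/B)$. ∎

***Proof of Theorem 3.*** Membership in $\Pi^0_1$ follows from Theorem 1. We reduce from the non-halting problem of the machine in Sec. 5.1.

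*The processes.* We have $F(0)=1$, $G(0)=0$, and $|F|\le1$ on $[0,\infty)$. For all rational $u\in[-1,0]$, the functions $F^2$ and $G^2$ have bounded rational coordinates in one fixed space $V$ as in Lemma 1. Apply that lemma with
$$\xi_1=-F^2,\quad\beta_1=1,\quad\xi_2=-\mu^2G^2,\quad\beta_2=0,\quad\theta=1 .$$
The constant $\mu$ is chosen below, independently of $u$. We obtain fixed processes $P,Q$, and only $v$ depends on the input. Since $z_1(s)-z_2(t)=1-F(s)^2+\mu^2G(t)^2\ge0$,
$$\|\mathbf x(s)-\mathbf y(t)\|\le1\iff\mu|G(t)|\le|F(s)| .\tag{3}$$

The gates are $c_0=0$ and the positive zeros of $F$. These zeros are $c_1=c$ and the numbers $n\pi$ with $n$ an odd multiple of $7$. The gates are at least $4h=2\pi$ apart.

For $i\ge1$, write the zeros of $g_0$ next to $c_i$ as $c_i-h+l_i$ and $c_i+h+r_i$. Then $|l_i|,|r_i|\le\gamma$. The trap $(l_i,r_i)$ equals $\Theta_n$ when $c_i=n\pi$. The trap of $c$ contains $0$, by the choice of $c$.

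*If the machine halts, the processes are not bisimilar.* Suppose an $h$-matching contains $(0,0)$ and satisfies (3). From an offset in $(l_i,r_i)$, the challenge $c_i$ must be answered by a zero of $G$ strictly between $c_i-h+l_i$ and $c_i+h+r_i$. This is not a zero of $g_0$.

Challenge first with $c$. Since $3$ lies in no $Z_j$, Lemma 7(b) leaves only the answer $c+u$. Its offset lies in $\Theta_{n_1}$.

Now suppose the current pair has its offset in $\Theta_{n_k}$ and its first time before $n_k\pi$. Challenge with $n_k\pi$. By Lemma 7(b), the answer is a zero of some $g_j$ with $n_k\in Z_j$. Its offset therefore lies in $\Theta_{n_{k+1}}$. When $n_k$ is the halting code there is no such $j$, a contradiction.

*If the machine does not halt, the processes are bisimilar.* Define
$$o_+(s)=\max\Bigl\{\tfrac h2,\ \max_{i\ge1}\bigl(h+r_i-\tfrac12|s-c_i|\bigr)\Bigr\},$$
$$o_-(s)=\min\Bigl\{-\tfrac h2,\ \min_{i\ge1}\bigl(-h+l_i+\tfrac12|s-c_i|\bigr)\Bigr\}.$$
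These functions are $\frac12$-Lipschitz, so $\varphi_\pm(s)=s+o_\pm(s)$ are increasing homeomorphisms. They give lanes, because $h/2\le\pm o_\pm\le h+\gamma$ and $h+\gamma-\rho/2\le h-\gamma$. For $i\ge1$, the points $\varphi_\pm(c_i)$ are zeros of $G$. On $W_i$ we have $o_+\le h+r_i$ and $o_-\ge-h+l_i$.

For each $k$, choose a zero $n_k\pi+\delta_k$ of $G$ with $\delta_k\in\Theta_{n_{k+1}}$. Assign the offset $0$ to the gate $0$, the offset $u$ to the gate $c$, and the offset $\delta_k$ to the gate $n_k\pi$. Let $I$ consist of the pairs $(s,s+\delta)$, where $s\ge0$ is in the window of one of these gates and $\delta$ is its assigned offset.

Consider a pair of $I$ with offset $\delta$. A left challenge in the same window is answered by keeping $\delta$. A challenge in a later window $W_i$ has $s'-s\ge h$. It is answered on $L_+$ if $\delta\ge r_i$, and on $L_-$ if $\delta\le l_i$.

Otherwise $\delta$ lies in the trap of $c_i$. The traps $\Theta_n$ are disjoint and negative, so $c_i$ is the successor of the current gate in the list $0,c,n_1\pi,n_2\pi,\dots$. The challenge then has an answer in $I$. By Lemma 3, $R=I\cup L_+\cup L_-$ is an $h$-matching containing $(0,0)$.

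It remains to choose $\mu$ so that (3) holds on $R$. Let $\mathrm{dist}(s)\le7\pi$ be the distance from $s\ge0$ to the nearest positive zero of $F$. For every $(s,t)\in R$, we have $|t-s|\le2$, and $t$ is within $2\,\mathrm{dist}(s)$ of a nonnegative zero of $G$:

- on a lane, use $\varphi_\pm(c_i)$ for the nearest gate with $i\ge1$;
- on $I$, use the gate plus its assigned offset, recalling that $G(0)=0$.

The derivative $G'$ is bounded by a polynomial times $e^{-t}$, uniformly in $u\in[-1,0]$. By the mean value theorem,
$$|G(t)|\le C_1e^{-s/2}\,\mathrm{dist}(s)\qquad\text{on }R,$$
with $C_1$ independent of the input.

On the other hand, $|F(s)|\ge C_2e^{-s/2}\,\mathrm{dist}(s)$ for a constant $C_2>0$. For $s\le5\pi$ this holds because $\cos(s/14)\ge\cos(5\pi/14)>0$ and $|1-s/c|\ge\mathrm{dist}(s)/c$. For $s\ge5\pi$ it holds because $|1-s/c|\ge1/2$ and $|\cos(s/14)|\ge\mathrm{dist}(s)/(7\pi)$.

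Any positive rational $\mu\le C_2/C_1$ therefore gives (3) on $R$. Hence $P\cong_{\pi/2,\,1}Q$ exactly when the machine does not halt. ∎

***Proof of Corollary 1.*** Replace each process $\langle\dot{\mathbf x}=A\mathbf x+\mathbf b\ \&\ \mathit{true}\rangle$ of Theorem 3 by
$$
\begin{aligned}
&\langle\dot a_1=-a_1-a_2,\ \dot a_2=a_1-a_2,\ \dot a_3=-a_3,\ \dot a_4=a_3-a_4\ \&\ a_1>0\rangle;\\
&p:=a_4/a_3;\ \langle\dot{\mathbf x}=p(A\mathbf x+\mathbf b)\ \&\ \mathit{true}\rangle .
\end{aligned}
$$
Start from $(a_1,a_2,a_3,a_4,p)=(1,0,1,0,-1)$ and $\mathbf x=v$. Then $a_1=e^{-t}\cos t$, $a_3=e^{-t}$ and $a_4=te^{-t}$. The first phase ends at time $\pi/2$, and internal steps then set $p=\pi/2$. In the last phase, a time precision of $1$ corresponds to $\pi/2$ in the original processes.

If $P\cong_{\pi/2,\,1}Q$, take the identity on the first phase together with the rescaled bisimulation on the last. This is a $(1,1)$-approximate bisimulation in the sense of [1].

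Conversely, take such a bisimulation. Challenge first with the delay $\pi/2$ and then with the compressed internal step. The two values of $p$ differ by more than $1$, so related states are in the same phase. An internal step must be answered without delay. Hence the two states at the start of the last phase are related. From there only delays occur, which gives $P\cong_{\pi/2,\,1}Q$. ∎
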